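# How Many Sensors Does Knowing the Flow Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering every conserved flow on a connected network with $n$ vertices and $m$ edges takes $r=m-n+1$ sensors. Experiments show that knowing the flow in advance leads to better sensor placements. We ask how many of the $r$ sensors this knowledge is guaranteed to save when a relative squared error $\varepsilon$ is allowed. The largest possible saving is $\Theta(r/\log(1/\varepsilon))$ over all networks and $\Theta(\varepsilon^{1/3}m)$ over planar networks with $m$ edges. Our main result is that the saving on a large square grid is $\Theta\big(r\sqrt{\varepsilon\log(1/\varepsilon)}\big)$, and that a polynomial-time algorithm attains it. Without knowledge of the flow, even a randomized placement saves at most $\varepsilon r$.

## 1 Introduction

This paper measures the value of knowing a network flow before deciding where to observe it. In the model of Jia et al. [7], sensors report the flow on some edges, and the other values are inferred from flow conservation. Burudgunte and Silva [3] propose choosing the sensors with the help of the true flow, or an estimate of it. On road networks, their greedy algorithm is much more accurate than methods that see only the graph.

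This advantage might be a feature of traffic data, in which a few routes carry much of the flow. It might also hold for every flow. We therefore ask *how many sensors a flow-aware placement can save when the flow is chosen by an adversary*.

The answer depends on the network, and the square grid is the most delicate case we consider. There, an adversary can make almost every face rotate in one direction and cancel this rotation with a lattice of strong vortices. We show that, up to a constant factor, no flow is harder.

Our contributions are the following:

- We show that every network allows a saving between $\lfloor\varepsilon r\rfloor$ and $O(r/\log(1/\varepsilon))$, and that both extremes occur (Theorem 1).
- We prove a tight bound of $O(\varepsilon^{1/3}m)$ for planar networks (Theorem 2).
- We show that the saving on the square grid is $\Theta\big(r\sqrt{\varepsilon\log(1/\varepsilon)}\big)$, and we give an algorithm that achieves it (Theorem 3).

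## 2 Related Work

**Flow-Based Semi-Supervised Learning.** Jia et al. [7] show that $r$ suitable labels determine a conserved flow, and they select labels from the topology alone. Burudgunte and Silva [3] introduce flow-aware selection and study its complexity and empirical performance. To our knowledge, its worst-case advantage has not been studied.

**Flow Observability.** Chin, Chrobak, and Yan [5] place a limited number of monitors to maximize the weight of the edges whose flow is determined exactly. Our savings come from edges whose flow is undetermined but well predicted.

**Nonzero Circulation.** Work on the isolation lemma constructs edge weights that have a nonzero sum around every cycle. In planar graphs, it suffices to give every bounded face a positive sum [2, 11]. Our hard flows adapt this idea to many cycles at once. Kane, Lovett, and Rao [8] show that complete bipartite graphs need exponentially large weights, which we use in a remark on planarity.

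**Vortices, Balancing, and Routing.** The logarithmic energy of a vortex is familiar from Ginzburg–Landau theory [1]. The pigeonhole argument on subset sums in Theorem 1 is standard in number partitioning [9]. Lemma 4 is a grid version of a special case of planar embedding at prescribed vertex locations [10].

## 3 Problem Definition

### 3.1 Preliminaries

Let $G=(V,E)$ be a connected graph with arbitrarily oriented edges and incidence matrix $B$. A vector $f\in\mathbb R^E$ is *conserved* if $Bf=0$. The conserved flows form a space of dimension $r=m-n+1\ge1$.

For $S\subseteq E$, let $Z_S$ be the space of conserved flows that vanish on $S$, and let $\Pi_S$ be the orthogonal projection onto it. Note that $\dim Z_S\ge r-|S|$.

For a path or cycle $P$ with a chosen direction, $f(P)$ is the signed sum of $f$ along $P$. The *mass* of an edge set is the sum of $|f_e|$ over it. All cycles are simple, $0<\varepsilon\le1/2$, and all implied constants are absolute.

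### 3.2 Prediction and Sensor Savings

As in [3, 7], the prediction $\hat f$ minimizes $\|B\hat f\|^2+\lambda^2\|\hat f\|^2$ subject to $\hat f_S=f_S$. Every edge is both a candidate and a target. We assume that $f$ is conserved and let $\lambda\to0$; the experiments in [3] use $\lambda=10^{-6}$.

In this limit, $\hat f$ is the shortest vector in $f+Z_S$, so
$$\|f-\hat f\|^2=\|\Pi_Sf\|^2 .$$
For $\lambda>0$, the prediction is still orthogonal to $Z_S$, so the error is no smaller. Our upper bounds on savings therefore hold for every $\lambda$.

**Definition 1 (Sensor Savings).** The *saving* $s(G,\varepsilon)$ is the largest $j$ such that every conserved flow $f$ has a sensor set $S$ with $|S|\le r-j$ and $\|\Pi_Sf\|^2\le\varepsilon\|f\|^2$.

For comparison, let $S$ be a random set of at most $r-j$ edges chosen without seeing $f$. The trace of $\mathbb E\,\Pi_S$ is at least $j$, so some unit conserved flow has expected error at least $j/r$. Flow-agnostic placement thus saves at most $\varepsilon r$ sensors.

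Exact knowledge of $f$ is unnecessary. Suppose that $\|\tilde f-f\|\le\sqrt\varepsilon\|f\|$ and we place sensors for $\Pi_\emptyset\tilde f$. By the triangle inequality, the relative squared error on $f$ is at most $9\varepsilon$.

**Lemma 1.** *Given vertex-disjoint cycles $C_1,\dots,C_j$, there is a set $S$ of $r-j$ sensors with $\|\Pi_Sf\|^2=\sum_i f(C_i)^2/|C_i|$ for every $f$.*

*Proof.* Contract the cycles and take a spanning tree of the result. Monitor all edges outside the cycles and this tree. This leaves $n-1+j$ edges unmonitored, and the cycles form an orthogonal basis of $Z_S$. ∎

### 3.3 General Networks

**Theorem 1.** *Every network satisfies*
$$\lfloor\varepsilon r\rfloor\le s(G,\varepsilon)\le \frac{8r}{\ln(1/\varepsilon)}.$$
*For every $\varepsilon$, there are arbitrarily large networks attaining the lower bound, and others attaining the upper bound up to a constant factor.*

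*Proof.* **Lower bound.** We apply a standard averaging argument to the greedy algorithm of [3]. Let $y=\Pi_Sf\neq0$. Adding an edge $e$ with $(\Pi_S)_{ee}>0$ reduces the error by $y_e^2/(\Pi_S)_{ee}$. These numerators sum to $\|y\|^2$, and the denominators sum to $d=\dim Z_S$. A greedy step therefore multiplies the error by at most $1-1/d$ and reduces $d$ by one. After $r-j$ steps, the relative error is at most $j/r$.

Equality holds for $r$ triangles sharing a vertex, with unit flow around each.

**Upper bound.** Repeatedly delete vertices of degree one and suppress vertices of degree two. What remains is a single loop or a multigraph of minimum degree at least three, so it has at most $3r$ edges. The space $Z_S$ depends only on which of the corresponding paths meet $S$. Hence there are at most $8^r$ such spaces.

Let $j=s(G,\varepsilon)\ge1$, and let $f$ be a standard Gaussian vector in $Z_\emptyset$. With probability at least $1/2$, we have $\|f\|^2\le2r$. In that case, some $Z_S$ of dimension at least $j$ has $\|\Pi_Sf\|^2\le2\varepsilon r$. The Chernoff bound $\Pr[\chi_j^2\le t]\le(et/j)^{j/2}$ gives
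$$8^r(2e\varepsilon r/j)^{j/2}\ge1/2 .$$
With $x=r/j\ge1$, this implies $1/\varepsilon\le 8ex\cdot64^x\le e^{8x}$.

**Tightness of the upper bound.** Let $d=\max\{7,\lceil\log_2(1/\varepsilon)\rceil\}$. Take a cycle $v_1\dots v_d$ and disjoint paths $P_1,\dots,P_d$ of length $M=4^d$. Join both ends of $P_i$ to both $v_i$ and $v_{i+1}$, with indices modulo $d$. This gadget has $r=3d+1$.

Let $\|f\|=1$. The subset sums of the numbers $f(P_i)$ lie in an interval of length $\sqrt{dM}$. By pigeonhole, some nonzero $\xi\in\{0,\pm1\}^d$ satisfies
$$\Big|\sum_i\xi_if(P_i)\Big|\le\frac{\sqrt{dM}}{2^d-1}.$$
There is a cycle $C$ that uses each $P_i$ with sign $\xi_i$ and has at most $2d$ other edges. Those edges contribute at most $\sqrt{2d}$. Since $|C|\ge M$, we get $f(C)^2/|C|\le12d\,4^{-d}\le\varepsilon$.

Now connect any number of gadgets by bridges. By Lemma 1, we save one sensor per gadget. ∎

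### 3.4 Planar Networks

Fix a plane drawing of $G$, which has $r+1$ faces. Let $\partial F$ be the unit flow around the face $F$, with $F$ on its left, and let $\deg F$ be the length of its boundary walk.

The *charge* of $F$ under $g\in\mathbb R^E$ is $\langle g,\partial F\rangle$. If we read $g$ as a flow in the dual graph, this is the net outflow of $F$.

**Lemma 2.** *Let $X$ be a set of faces, called sinks. Suppose that every face $F\notin X$ has charge $\deg F$ under $g$. Then $s(G,\varepsilon)+1-|X|\le\varepsilon\|g\|^2$.*

*Proof.* Let $j=s(G,\varepsilon)$. Applying Definition 1 to $\Pi_\emptyset g$ gives a set $S$ with $|S|\le r-j$ and $\|\Pi_Sg\|^2\le\varepsilon\|g\|^2$.

Merging faces across the edges of $S$ leaves at least $j+1$ regions. Let $A$ be the set of faces in regions that contain no sink, and let $v=\sum_{F\in A}\deg F$. Then $v\ge j+1-|X|$.

The vector $y=\sum_{F\in A}\partial F$ belongs to $Z_S$ and has entries in $\{0,\pm1\}$. It satisfies $\|y\|^2\le v$ and $\langle g,y\rangle=v$. Therefore $\|\Pi_Sg\|^2\ge v$. ∎

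**Theorem 2.** *Every planar network has $s(G,\varepsilon)\le4\varepsilon^{1/3}m$. For $G=K_{2,d}$, we have $s(G,\varepsilon)\ge\lfloor\varepsilon^{1/3}m/11\rfloor$.*

*Proof.* Let $j=s(G,\varepsilon)\ge1$, and process a rooted spanning tree of the dual from the leaves upward. The *load* of a face is its degree plus the amounts received from its children. A face becomes a sink if it is the root or its load exceeds $4m/j$. Otherwise, it sends its load to its parent.

The degrees sum to $2m$, so there are at most $j/2+1$ sinks. The resulting dual flow has $\|g\|^2\le m(4m/j)^2$. Lemma 2 gives $j^3\le32\varepsilon m^3$.

For $K_{2,d}$, let $j=\lfloor\varepsilon^{1/3}m/11\rfloor$. We may assume $j\ge1$, so that $d\ge6$ and $j\le d/2$. A conserved flow has one value on each of the $d$ paths of length two. Write $\|f\|^2=2d\mu^2$.

At least $3d/4$ of the values lie in $[-2\mu,2\mu]$. In sorted order, they contain at least $d/(4j)$ disjoint runs of $j$ consecutive gaps. Some $j+1$ values therefore lie in an interval of length $16\mu j/d$. Place one sensor on each of the other $r-j$ paths. The error is at most
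$$2(j+1)(8\mu j/d)^2\le1024(j/m)^3\|f\|^2\le\varepsilon\|f\|^2.\qquad∎$$

Planarity is needed here. By [8, Theorem 1.4], every labeling of $K_{t,t}$ by an abelian group of order less than $2^{t/2-2}$ has a cycle with signed sum zero. For $\|f\|=1$, apply this to the labels $\lfloor Qf_e\rfloor$ modulo $2tQ+1$, where $Q=\lceil2t/\sqrt\varepsilon\rceil$. For a suitable $t=O(\log(1/\varepsilon))$, we obtain a cycle with $|f(C)|\le\sqrt\varepsilon$. Copies of $K_{t,t}$ joined by bridges thus save $\Omega(m/\log^2(1/\varepsilon))$ sensors.

### 3.5 Grids

Let $G_L$ be the square grid with $L\times L$ bounded faces, so that $r=L^2$.

**Theorem 3.** *For $L^{-2}\le\varepsilon\le1/2$,*
$$s(G_L,\varepsilon)=\Theta\Big(r\sqrt{\varepsilon\log(1/\varepsilon)}\Big).$$
*Given $f$, a placement with a saving of this order can be found in polynomial time.*

The lower bound rests on the following proposition, proved in Section 4.

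**Proposition 1.** *Let $q$ be a sufficiently large power of two, let $N=q^{100}$, and let $L\ge q^{54}$. If $\|f\|^2\le L^2N\log_2q$, then we can find, in polynomial time, $\Omega(L^2/N)$ vertex-disjoint cycles of $G_L$ with $|f(C)|=O(1)$.*

*Proof of Theorem 3.* **Upper bound.** Let $j=s(G_L,\varepsilon)\ge1$ and $h=\lceil\sqrt{2r/j}\rceil$, so that $2\le h\le2L$. Tile the infinite grid by $h\times h$ squares of faces, starting at the lower left corner of $G_L$. In each square, send four units of dual flow from every face to the upper right face, which is a sink.

Any two vertices of an $h\times h$ grid have effective resistance $O(\log h)$ [4]. Equivalently, they are joined by a unit flow of squared norm $O(\log h)$. By the triangle inequality, each square contributes squared norm $O(h^4\log h)$.

Restrict this vector to $G_L$ and make the outer face a sink. There are at most $j/2+1$ sinks, and $\|g\|^2=O(rh^2\log h)$. With $\delta=j/r$, Lemma 2 gives
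$$\delta^2=O(\varepsilon\log(2/\delta)).$$
Either $\delta\le\sqrt\varepsilon$ or $\log(2/\delta)=O(\log(1/\varepsilon))$. The upper bound follows in both cases.

**Lower bound.** If $\varepsilon$ exceeds a fixed constant, Theorem 1 suffices because $\varepsilon r\ge1$.

Otherwise, scale $f$ so that $\|f\|^2=L^2N\log_2q$. Proposition 1 and Lemma 1 save $\Theta(r/N)$ sensors with relative error at most $c/(N^2\log_2q)$, for an absolute constant $c$. Take the least power of two $q\ge2$ for which this error is at most $\varepsilon$. Then $1/N=\Theta\big(\sqrt{\varepsilon\log(1/\varepsilon)}\big)$. For small $\varepsilon$, this $q$ is large and $q^{54}\le\varepsilon^{-1/2}\le L$, as the proposition requires. ∎

## 4 Methods

### 4.1 Overview

Consider two vertex-disjoint trees joined by many edges, which we call *rungs*. Summing $f$ along each tree from its root defines a potential $\phi$. A rung from $w$ in the first tree to $w'$ in the second has *mismatch*
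$$\rho=\phi(w)+f(ww')-\phi(w').$$
Any two rungs close a cycle whose sum is the difference of their mismatches. Hence $\Omega(N)$ rungs with mismatches $O(N)$ yield a cycle with $|f(C)|=O(1)$.

A square of area $N$ has room for enough rungs, but the sums across it may be of order $N\sqrt{\log N}$. We remove the logarithm by assembling the same area from small, scattered cells whose charges cancel.

**Algorithm 1 (Grid Placement).**

1. Choose a scale at which the large entries of $f$ matter little.
2. Extract a coarse grid whose charge is concentrated in isolated cells.
3. Connect the cells by thin ribbons, in an order that keeps the running charge small.
4. Cut the ribbons into groups, fill their cells with rungs, and select one cycle per group.

Throughout, we use the parameters
$$\Lambda=q^4,\qquad u=q^9,\qquad p=q^{22}.$$
We extend $f$ by zero to the infinite grid. Since $m\le4L^2$, Cauchy–Schwarz gives
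$$\|f\|_1\le2L^2q^{51}.\tag{1}$$

### 4.2 Choosing the Scale

Let $\ell$ be a power of two in $[q^{48},q^{49}]$, and fix an origin. An edge is *heavy* if $|f_e|>N/\ell$. The *boxes* are the subgrids on $\ell z+[1,3p]^2$ for $z\in\mathbb Z^2$.

A *side* $\sigma$ is a pair of horizontally or vertically adjacent boxes. Its *lanes* are the $p$ straight paths that join the two boxes in the middle third of their rows or columns, directed rightward or upward. Each lane has at most $\ell$ edges.

Let $h_\sigma$ be twice the average, over these lanes, of the mass of the heavy edges in a lane.

**Lemma 3.** *For some scale $\ell$ and some origin, both $\sum_\sigma h_\sigma$ and the total mass of the boxes are $O(L^2)$.*

*Proof.* Let $H_\ell$ be the mass of all heavy edges at scale $\ell$. Summing a geometric series gives
$$\sum_\ell\frac{H_\ell}{\ell}=\sum_e|f_e|\sum_{\ell>N/|f_e|}\frac1\ell\le\frac{2\|f\|^2}{N}\le2L^2\log_2q .$$
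There are more than $\log_2q$ scales, so one of them has $H_\ell/\ell\le2L^2$. This is the step that gains the logarithm.

Choose the origin uniformly modulo $\ell$. An edge lies in a lane with probability at most $p/\ell$, so $\mathbb E\sum_\sigma h_\sigma\le4L^2$. It lies in a box with probability at most $9p^2/\ell^2\le9q^{-52}$. By (1), the expected mass of the boxes is $O(L^2)$. Some origin makes the sum of the two quantities $O(L^2)$. ∎

Fix this scale and origin, and let $\gamma=N/\ell^2$. This is a power of two with $\gamma\le\Lambda$.

### 4.3 The Coarse Grid

At least $p/2$ lanes of each side $\sigma$ have mass at most $N+h_\sigma$. Divide $[-N-h_\sigma,N+h_\sigma]$ into $p/(2u)$ equal intervals. One interval contains the signed sums of $u$ of these lanes.

We *keep* those $u$ lanes and let $F_\sigma$ be one of their sums. Every kept lane $P$ then satisfies
$$\operatorname{mass}(P)\le N+h_\sigma,\qquad |f(P)-F_\sigma|\le\frac{4u}{p}(N+h_\sigma).\tag{2}$$

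Next, divide each box into nine $p\times p$ squares. In the middle square, retain the first $u$ rows and the first $u$ columns. In each of the four adjacent squares, connect their $u$ ends to the $u$ kept lanes by vertex-disjoint paths.

These paths exist by Menger's theorem. For instance, in the left square, deleting fewer than $u$ vertices leaves intact a column, a row with a left terminal, and a row with a right terminal. By planarity, the paths preserve the order of the terminals.

The result is a subdivision of a square grid $\mathcal G$, partitioned into $u\times u$ blocks, one per box. An edge inside a block is an edge of the box. An edge between blocks consists of a kept lane and two paths inside boxes.

Define *model weights* $\bar f$ on $\mathcal G$ to be zero inside blocks and $F_\sigma$ on all $u$ edges of the side $\sigma$. The *defect* $d(e)$ of an edge of $\mathcal G$ is the mass of its part inside boxes, plus $|f(P)-F_\sigma|$ if it contains a lane $P$. Thus $|f(e)-\bar f(e)|\le d(e)$.

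There are $O(L^2/\ell^2)$ sides within $G_L$, and $u^2/p=q^{-4}\le1/\gamma$. By (2) and Lemma 3, the edges of $\mathcal G$ within $G_L$ satisfy
$$\sum_ed(e)=O(L^2).\tag{3}$$

A face of $\mathcal G$ where four blocks meet is called a *cell*. Under $\bar f$, all other faces have charge zero. The charge $b_z$ of a cell $z$ is a signed sum of four values $F_\sigma$. Let $h_z$ be the sum of the four corresponding values $h_\sigma$.

### 4.4 Routing the Ribbons

Give the faces of $\mathcal G$ integer coordinates so that the cells are the points of $u\mathbb Z^2$. Partition the cells into $\Lambda\times\Lambda$ *districts*. We use only the districts whose surrounding boxes lie in $G_L$. Since $\Lambda\ell\le q^{53}\le L/q$, there are $\Theta(L^2/(\Lambda\ell)^2)$ of them.

A *ribbon* is a self-avoiding path of faces whose ends and turns all have an even first coordinate and an odd second coordinate. Faces three or more steps apart on a ribbon share no vertex, so each step adds two new vertices.

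It follows by induction that the boundary of any segment of a ribbon is a cycle. Removing the edges through which the ribbon enters and leaves the segment gives two vertex-disjoint paths, its *banks*. Every edge that the segment crosses has one end on each bank.

**Lemma 4.** *Split the cells of a district into two classes. Each class can be ordered so that, for every interleaving of the two orders, some ribbon visits the cells in the interleaved order and crosses each of them vertically. The ribbons of different districts share no vertex.*

*Proof.* Write the cells as $(x,y)=(ui,ui')$ with $0\le i,i'<\Lambda$. Enclose them in the rectangle
$$R=[-4\Lambda-4,\ u(\Lambda-1)+4\Lambda+4]\times[-3,\ u(\Lambda-1)+3].$$

Give each cell in the first class a *hairpin*. With $t=4(\Lambda-i')$, it descends from the top of $R$ in column $x+t$, turns at
$$(x+t,y+1),\quad(x,y+1),\quad(x,y-1),\quad(x+t+2,y-1),$$
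and returns to the top in column $x+t+2$. For the second class, rotate this construction by $180^\circ$ about the center of $R$, so that the hairpins end at the bottom.

The hairpins are disjoint. Within a column of cells, the two classes use opposite sides, and a hairpin that starts farther from its boundary passes outside the nearer ones. Different columns do not interfere because $u>8\Lambda+4$.

Order each class from right to left by the ends of its hairpins. Given an interleaving, enter each hairpin at its right end and leave at its left end. Let *frame $a$* be the boundary of $R$ enlarged by $2a$ in every direction. To link hairpin $a$ to hairpin $a+1$, move vertically out to frame $a$, follow the frame without using its left side, and move vertically back in.

The frame portion of a link lies outside all earlier links. A vertical portion above $R$ lies to the left of all parts of earlier links above $R$, and the same holds below $R$. The path is therefore self-avoiding, and its turns have the required parities.

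Finally, the path stays within $\ell_\infty$-distance $4\Lambda+4+2\Lambda^2<u/2-1$ of the convex hull of the district. This separates the ribbons of different districts. ∎

We now choose the order. Clip each $F_\sigma$ to $[-N,N]$, and let $b'_z$ be the cell charges computed from the clipped values. Then
$$|b'_z|\le4N,\qquad |b_z-b'_z|\le h_z .$$
Interior sides cancel when we sum over a district. The district mean $\beta$ of the $b'_z$ therefore satisfies $|\beta|\le4N/\Lambda$.

Split the cells according to whether $b'_z-\beta$ is nonnegative or negative, and order each class as in Lemma 4. Take the next negative cell whenever the running sum of $b'_z-\beta$ is positive, and the next nonnegative cell otherwise. The total is zero, so this rule exhausts both classes, and the running sum stays in $[-8N,8N]$.

Since $\gamma|\beta|\le4N$, every run of at most $\gamma$ consecutive cells satisfies
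$$\Big|\sum_z b_z\Big|\le20N+\sum_z h_z .\tag{4}$$

### 4.5 Selecting the Cycles

Divide the cells on each ribbon into consecutive *groups* of $\gamma$ cells. There are $\Theta(L^2/N)$ groups in total. For each group, take the ribbon segment from its first cell to its last, and view its banks as paths in $G_L$. The banks of different groups are vertex-disjoint.

**Building the trees.** The ribbon crosses each cell vertically, so the left and right edges of the cell lie on different banks. In coordinates based at the cell's lower left box, these edges contain kept lanes in columns $x_1\in[p+1,2p]$ and $x_2\in[\ell+p+1,\ell+2p]$.

The vertices with $x_1<x<x_2$ and $3p<y\le\ell$ belong to no box and no kept lane. These vertex sets are disjoint for different cells. Attach each even row of the set to the left lane and each odd row to the right lane. We call the attached paths *teeth*.

The banks and their teeth form two vertex-disjoint trees. We use the vertical edges between consecutive teeth as rungs. Each cell has at least $(\ell-p)(\ell-3p-1)\ge\ell^2/2$ rungs, so each group has at least $N/2$.

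**Discarding expensive groups.** For a rung, let $\tau$ be the total mass of the rung and its two teeth. A tooth meets at most $4\ell$ rungs. By (1), the sum over all groups satisfies
$$\sum\tau\le4\ell\|f\|_1=O(NL^2).\tag{5}$$
Define the *cost* of a group as
$$\Delta=\sum_{\text{cells }z}h_z+\sum_{\text{bank edges }e}d(e)+\frac1N\sum_{\text{rungs}}\tau .$$
By Lemma 3, (3), and (5), the costs sum to $O(L^2)$. At least half of the groups therefore have $\Delta=O(N)$. Fix such a group.

**Bounding the mismatches.** Root both trees at the edge through which the ribbon enters the group. Let $\phi$ be the potential defined by $f$, and let $\bar\phi$ be the potential defined by $\bar f$ on the banks.

Let $vv'$ be the edge of $\mathcal G$ through which the ribbon enters a cell $z$ of the group. Sum $\bar f$ around the part of the segment that precedes $z$. Up to sign, the result is the total charge of the preceding cells, because all other faces have charge zero. This boundary consists of initial parts of the two banks and two entry edges. Using (4) for the cells and (2) for the entry edges, we get
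$$|\bar\phi(v)-\bar\phi(v')|\le22N+3\Delta .$$

Replacing $\bar\phi$ by $\phi$ changes the left side by at most $\Delta$. Moving from $v$ and $v'$ along the left and right edges of $z$ to the bases of two teeth changes it by at most $2N+\Delta$. The teeth and the rung add at most $\tau$. Every rung of the group therefore satisfies
$$|\rho|\le24N+5\Delta+\tau .$$

**Closing the cycle.** The values $\tau$ in the group sum to at most $N\Delta=O(N^2)$. Hence at least $N/4$ rungs have $|\rho|=O(N)$, and two of these mismatches differ by $O(1)$. The two rungs, together with the tree paths between their ends, form a cycle $C$ with $|f(C)|=O(1)$.

Different groups give vertex-disjoint cycles, so we obtain $\Omega(L^2/N)$ of them. The construction enumerates polynomially many scales and origins, sorts numbers, and solves maximum flow problems. It therefore runs in polynomial time. This proves Proposition 1. ∎

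## 5 Conclusion and Future Work

We have determined, up to constant factors, how many sensors knowledge of the flow is guaranteed to save on square grids. We have also found the largest possible savings over planar networks and over all networks. On grids, flow-aware placement beats the flow-agnostic saving by a factor that grows without bound as $\varepsilon\to0$. However, Theorem 1 shows that on every network some flows still need almost $r$ sensors for high accuracy. The good predictions reported in [3] with few sensors thus rely on structure in the data.

The constants in Algorithm 1 are far too large for practical use. We do not know whether the greedy algorithm of [3] attains the rate in Theorem 3. It is also open whether, for every three-connected planar network, the best choice of sinks in Lemma 2 approximately determines the saving.
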